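# Logarithmic Regret for Power Allocation in Energy Harvesting Networks with Unknown Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power allocation for $d$ energy harvesting transmitters with finite batteries and continuous power levels, when the distributions of the harvested energy and of the channels are both unknown. The inputs may be i.i.d. or modulated by an observed finite Markov chain. The reward is smooth with a strongly concave mean, as the Shannon rate is. We propose an algorithm called defensive energy pricing (DEP) and compare it with the optimal online policy that knows all the distributions. We prove that its regret is $O(\ln T)$ for every input distribution. It is also $O(\ln^3T)$ uniformly over the distributions, with a constant that is polynomial in $d$ and three other system parameters. No gap, density or battery mixing condition is needed. The main tool is a Hardy-type inequality for the optimal energy prices. We also prove polylogarithmic regret for a simpler plug-in algorithm, Epoch-CE, for i.i.d. finite alphabets and for a single link. Through a matching lower bound, we show that the order $\ln T$ cannot be improved, even for a single link with Bernoulli arrivals.

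## I. Introduction

A transmitter that runs on harvested energy must decide in every slot how much of its battery to spend. Spending too much leaves it silent when the source fails, and spending too little lets the battery overflow. When several transmitters share a receiver, their decisions are also coupled through the rate.

Offline formulations of this problem assume that future arrivals and channel gains are known, and online formulations assume that their distributions are known [2], [3]. A newly deployed device knows neither. Sakulkar and Krishnamachari [1] asked how much throughput is lost while it learns. They proved constant regret for a single link with an unknown channel. Their result assumes that the harvest distribution is known, that every harvest level has positive probability, and that there are finitely many power levels. Their bound grows as the inverse square of the gap between the two best policies, so it diverges as the power levels are refined.

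In this paper, all the distributions are unknown, the powers are continuous, and there may be many batteries. The main difficulty is that the batteries can remember a decision for an arbitrarily long time. With a nearly constant harvest, for example, the optimal battery level hardly moves. Bounds that involve a mixing time or an effective horizon are then of little use. We show that concavity and the finite battery size can take the place of mixing.

### A. Contributions

We describe policies through the prices that they assign to stored energy. Our main structural result bounds the fluctuations of the optimal prices, weighted by the battery deviation of any other policy, in terms of the cost of that deviation (Theorem 1). It reduces regret minimization to a problem of forecasting prices (Theorem 2).

We use this reduction to design DEP, which has no tuning parameters and does not know the horizon. Its regret is $O(\ln T)$ for every distribution and $O(\ln^3T)$ uniformly (Theorem 3). To our knowledge, these are the first polylogarithmic regret bounds against the optimal online policy for finite batteries, continuous powers and arbitrary unknown arrivals, even for a single link.

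DEP is computationally expensive. We therefore also analyze Epoch-CE, which solves $O(\ln T)$ dynamic programs (Theorem 4). Finally, we prove an $\Omega(\ln T)$ lower bound (Theorem 5). The constant regret of [1] thus does not extend to this setting.

### B. Organization

Section II reviews earlier work. Section III presents the model and the optimal prices. Section IV presents the algorithms and their regret bounds, Section V proves the lower bound, and Section VI concludes. Appendices A and B contain the technical lemmas and the proof of Theorem 1.

## II. Related Work

In [4], a policy that uses only the mean arrival is shown to be within a constant of the optimal rate in each slot. In [5], a maximin optimal policy of this kind is found. Such guarantees allow linear regret. Reinforcement learning is applied to power control in [6], [7]. In [8], a learning algorithm comes within $O(\epsilon)$ of the optimum using a battery of size $O(1/\epsilon)$. In [9], the regret is $O(\sqrt T)$ against a fixed action, with a battery that grows with $T$. In [10], it is $O(\sqrt T)$ against a class of disturbance-action policies for a scalar store. The last two works allow adversarial convex costs. Our inputs are stochastic, but the batteries are fixed and the benchmark is the best of all causal policies.

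Our problem is a Markov decision process with exogenous inputs. Square-root regret bounds for episodic problems of this type are proved in [11], [12]. In [13], faster rates are obtained for discounted problems under growth, regularity and concentrability conditions, with constants that depend on the discount factor. Polylogarithmic regret is known against stable linear controllers [14], and for linear programs with replenishment under non-degeneracy conditions [15].

Several of our tools come from earlier work. Martingale multipliers for multistage convex programs go back to [16]. In [17], value losses in discounted models are bounded by squared Euler equation residuals, and Theorem 2 is an undiscounted relative of that bound. DEP uses defensive forecasting [18] with the product weights of [19]. Combining second-order regret bounds with a variance condition follows [20]. Running one learner at each history follows counterfactual regret minimization [21]; see also [22].

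## III. System Model

Time is slotted, and energy is measured in units of the battery capacity. At the start of slot $t$, the agent observes an input $\xi_t$ in a standard Borel space. It contains the harvest $H_t=H(\xi_t)\in[0,1]^d$, the channel gains of the previous slot, and any side information about the current slot. The battery level $b_t$, transmit power $a_t$, leftover $s_t$ and overflow $o_t$ satisfy, coordinatewise,

$$b_t=\min\{s_{t-1}+H_t,1\},\quad 0\le a_t\le b_t,\quad s_t=b_t-a_t,\quad o_t=s_{t-1}+H_t-b_t. \tag{1}$$

The reward is $f(a_t,\xi_t,\xi_{t+1})$, where $f$ is known and measurable.

### A. Problem Formulation

Each input carries an observed *mode* $j_t=j(\xi_t)$ from a known finite set, such as the weather or the hour. Given the past, $\xi_{t+1}$ has an unknown distribution $P_{j_t}$. The i.i.d. case has one mode. Let $R(a,z)=\int f(a,z,z')P_{j(z)}(dz')$. We make the following assumptions.

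- **A1.** Each $f(\cdot,z,z')$ is concave on $[0,2]^d$ and vanishes at $0$. Its gradient lies in $[0,1]^d$ and is 1-Lipschitz in the Euclidean norm.
- **A2.** Each $R(\cdot,z)$ is $\alpha$-strongly concave on $[0,1]^d$, where $0<\alpha\le1$.
- **A3.** All mean passage and return times of the mode chain are at most $\tau$. Every node has stationary mean harvest at least $\mu>0$.

For example, consider the multiple access sum rate $\ln(1+a\cdot X)$, where the gains $X\in[0,\bar x]^d$, $\bar x\ge1$, are revealed after transmission. Dividing by $d\bar x^2$ gives A1. Assumption A2 holds if $\mathbb E[XX^\top]$ is positive definite in every mode. For the single link of [1], this only says that the gain is not always zero. If the gain of a single link is known before transmission, A2 holds when it is bounded away from zero.

We write $x\lesssim y$ for $x\le Cy$, where $C$ always denotes a constant bounded by a fixed polynomial in $d,1/\alpha,1/\mu,\tau$. Conditional expectation given the history through slot $t$ is denoted by $\mathbb E_t$.

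### B. Optimal Stationary Policy

**Proposition 1.** *There are a number $\rho^*$ and a function $h(s,j)$ such that*

$$\rho^*+h(s,j)=\int V(\min\{s+H(z),1\},z)\,P_j(dz),\qquad V(b,z)=\max_{0\le a\le b}\{R(a,z)+h(b-a,j(z))\}. \tag{2}$$

*In $s$, the function $h$ is concave, nondecreasing and 1-Lipschitz in $\ell_1$. Its range has length at most $C_0=(\tau+1)d$. Under the policy that attains the maximum in (2), the chain $(s_t,j_t)$ has an invariant distribution.*

*Proof.* The Bellman operator with discount $1-\epsilon$ preserves concavity and monotonicity. It also preserves the Lipschitz bound, since a smaller battery $b'$ can use the action $\min\{a,b'\}$. Its fixed point $v_\epsilon$ therefore has these properties, and $0\le v_\epsilon\le d/\epsilon$. Waiting for mode $j'$ gives
$$v_\epsilon(s,j)\ge(1-\epsilon\tau)v_\epsilon(0,j')\ge v_\epsilon(0,j')-\tau d.$$
By the Arzelà–Ascoli theorem, $\epsilon\min v_\epsilon$ and $v_\epsilon-\min v_\epsilon$ converge along a sequence $\epsilon\to0$ to a solution of (2). By A2, the maximizer is unique and hence continuous in $b$. The chain is then Feller on a compact space, so it has an invariant distribution. ∎

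We call this policy optimal. Its trajectory is called *stationary* when it starts from a fixed invariant distribution. As in [1], the regret of a policy is
$$\mathfrak R(T)=T\rho^*-\mathbb E\sum_{t=1}^Tf(a_t,\xi_t,\xi_{t+1}).$$
Define the Bellman gap $D_t=V(b_t,\xi_t)-R(a_t,\xi_t)-h(s_t,j_t)\ge0$. Telescoping (2) gives

$$\Big|\mathfrak R(T)-\sum_{t=1}^T\mathbb ED_t\Big|\le C_0. \tag{3}$$

Thus $T\rho^*$ is within $C_0$ of the best $T$-slot reward of an agent that knows the distributions.

### C. Energy Prices

A *priced trajectory* is an adapted solution of (1) together with adapted vectors $\pi_t,\lambda_t,p_t,m_t\in[0,1]^d$ such that, in every coordinate and for all $x\in[0,1]$,

$$\begin{gathered}\pi_to_t=0,\qquad(\pi_t-\lambda_t)(x-b_t)\ge0,\qquad(\lambda_t-p_t)(x-s_t)\ge0,\\ \lambda_t\ge m_t,\qquad(\lambda_t-m_t)a_t=0.\end{gathered} \tag{4}$$

These are the marginal values assigned to arriving, stored, leftover and transmitted energy, respectively. The prices are *exact* if $m_t=\nabla R(a_t,\xi_t)$ and $p_t=\mathbb E_t\pi_{t+1}$.

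**Proposition 2.** *Every trajectory of the optimal policy has exact prices.*

*Proof.* Fix a horizon $N$. For adapted $a_t\in[0,2]^d$ and $b_t,s_t,\pi_t,\lambda_t\in[0,1]^d$, let
$$\mathcal L=\mathbb E\Big[h(s_N,j_N)+\sum_{t=1}^N\big(R(a_t,\xi_t)+\pi_t\cdot(s_{t-1}+H_t-b_t)+\lambda_t\cdot(b_t-a_t-s_t)\big)\Big].$$
Minimizing over $(\pi,\lambda)$ subtracts the total violation of the constraints $b_t\le s_{t-1}+H_t$ and $a_t+s_t\le b_t$. The functions $R$, $h$ and $V$ are nondecreasing and 1-Lipschitz in $\ell_1$, so a violation gains at most its size. By (2), $\max\min\mathcal L=N\rho^*+\mathbb Eh(s_0,j_0)$, and the optimal trajectory attains this value.

Both domains are convex and weakly compact in $L^2$. The minimax theorem therefore gives multipliers for which $\pi_to_t=0$ and the optimal trajectory maximizes $\mathcal L$. This maximization separates over $a_t$, $b_t$ and $s_t$. Since $a_t<2$, its first-order conditions are (4), with $m_t=\nabla R(a_t,\xi_t)$ and $p_t=\mathbb E_t\pi_{t+1}$ for $t<N$. Set $p_N=\lambda_N$.

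The conditions are linear in the prices, so they pass to a diagonal weak limit as $N\to\infty$. ∎

**Remark 1.** Neither the solution of (2) nor the finite-horizon construction uses A2. In that construction, $\pi_t$ is a supergradient of $x\mapsto V(\min\{x,1\},\xi_t)$ at $s_{t-1}+H_t$. To see this, replace $s_{t-1}+H_t$ by $x$ and maximize the conditional Lagrangian from slot $t$ onward. The result is affine in $x$ with slope $\pi_t$. It dominates $V(\min\{x,1\},\xi_t)+(N-t)\rho^*$, with equality at $s_{t-1}+H_t$.

Now consider two priced trajectories driven by the same inputs, one of them marked by primes. In each coordinate, define
$$\Delta_t=s'_t-s_t,\quad\Gamma_t=b'_t-b_t,\quad\delta_t=a'_t-a_t,\quad x_t^-=(\pi'_t-\pi_t)\Delta_{t-1},\quad x_t^+=(p'_t-p_t)\Delta_t,$$
$$\sigma_t^0=\pi_to'_t+|\pi_t-\lambda_t||\Gamma_t|+(\lambda_t-m_t)a'_t+|\lambda_t-p_t||\Delta_t|.$$
Let $\sigma^1_t$ be $\sigma_t^0$ with the two trajectories exchanged, and let $\sigma_t=\sigma_t^0+\sigma_t^1\ge0$. We have $\Delta_{t-1}=\Gamma_t+o'_t-o_t$ and $\Gamma_t=\delta_t+\Delta_t$. Hence (4) gives

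$$\pi_t\Delta_{t-1}=p_t\Delta_t+m_t\delta_t+\sigma_t^0. \tag{5}$$

Adding the exchanged identity gives

$$x_t^+-x_t^-=\sigma_t-(m'_t-m_t)\delta_t. \tag{6}$$

We measure the discrepancy between the trajectories over $n$ slots by
$$Z=1+\sum_{t=1}^n\sum_{i=1}^d\mathbb E[\delta_{t,i}^2+\sigma_{t,i}].$$

**Theorem 1 (Hardy-type inequality).** *For every system satisfying A1–A3, there is a nondecreasing sequence $\kappa_n\ge1$ with*
$$\kappa_n\lesssim\ln^2(en)\qquad\text{and}\qquad\sup_n\kappa_n<\infty$$
*such that the following holds. If the unprimed trajectory is stationary and optimal with exact prices, then for every primed priced trajectory,*
$$\sum_{t=1}^{n-1}\sum_{i=1}^d\mathbb E\big[(\pi_{t+1,i}-p_{t,i})^2\Delta_{t,i}^2\big]\le\kappa_nZ.$$

The proof is in Appendix B. Note that $\sum_t\mathbb E\|\Delta_t\|^2$ alone can be of order $n$ while $Z$ is bounded, since a battery deviation can be built up slowly and then held. The theorem says that this is cheap only where the optimal price hardly fluctuates.

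## IV. Online Learning Algorithms

A learning agent cannot produce exact prices. Both of our algorithms are analyzed through the following bound on the cost of inexact ones. For a primed trajectory, define $\zeta_t=\|m'_t-\nabla R(a'_t,\xi_t)\|$ and, in each coordinate,
$$g_t=\pi'_{t+1}-p'_t,\qquad\psi_t=-\Delta_t-\frac\alpha6(p'_t-p_t)\Delta_t^2.$$

**Theorem 2.** *In the setting of Theorem 1, if $0<\eta\le\alpha/(96\kappa_n)$, then*
$$n\rho^*-\mathbb E\sum_{t=1}^nR(a'_t,\xi_t)\le C\Big(1+\sum_{t=1}^n\mathbb E\zeta_t^2\Big)+\frac6\alpha\sum_{t=1}^{n-1}\sum_{i=1}^d\mathbb E\big[g_{t,i}\psi_{t,i}-\eta(g_{t,i}\psi_{t,i})^2\big].$$

*Proof.* Let $F=1+\sum_{t\le n}\mathbb E\zeta_t^2$. Unmarked sums run over $1\le t<n$ and all coordinates. By A1,
$$R(a_t,\xi_t)-R(a'_t,\xi_t)\le-m_t\cdot\delta_t+\|\delta_t\|^2/2.$$
Stationarity gives $\mathbb ER(a_t,\xi_t)=\rho^*$, and exactness makes (5) telescope in expectation. The left side of the theorem is therefore at most $2d+Z$.

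Exactness also gives $\mathbb E_tx^-_{t+1}-x_t^+=\mathbb E_t[g_t]\Delta_t$. By A2,
$$-(m'_t-m_t)\cdot\delta_t\ge\alpha\|\delta_t\|^2-\zeta_t\|\delta_t\|\ge\frac\alpha2\|\delta_t\|^2-\frac{\zeta_t^2}{2\alpha}.$$
Summing (6) yields

$$-\sum\mathbb E[g_t\Delta_t]\ge\frac\alpha2Z-CF. \tag{7}$$

Next, let $J=\sum\mathbb E(x_{t+1}^--x_t^+)^2$. Since $|x_t^\pm|\le1$, identity (6) gives
$$|(x_t^+)^2-(x_t^-)^2|\le2\sigma_t+2|m'_t-m_t||\delta_t|.$$
Also, $\|m'_t-m_t\|\le\|\delta_t\|+\zeta_t$. Expanding the squares and telescoping, we get

$$J+2\sum\mathbb E[g_t(p'_t-p_t)\Delta_t^2]=\sum\mathbb E[(x^-_{t+1})^2-(x_t^+)^2]\le3Z+CF. \tag{8}$$

Inequalities (7) and (8) imply
$$\sum\mathbb E[g_t\psi_t]\ge\frac\alpha4Z+\frac\alpha{12}J-CF.$$
Finally, $|\psi_t|\le2|\Delta_t|$ and $g_t\Delta_t=(x_{t+1}^--x_t^+)+(\pi_{t+1}-p_t)\Delta_t$. Theorem 1 gives $\sum\mathbb E(g_t\psi_t)^2\le8J+8\kappa_nZ$. Hence
$$\sum\mathbb E[g_t\psi_t-\eta(g_t\psi_t)^2]\ge\frac\alpha6Z-CF.\qquad∎$$

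### A. Defensive Energy Pricing

In each coordinate, $\psi_t$ involves the optimal trajectory only through two numbers, $s_t$ and $p_t$. DEP protects itself against all their possible values. For $\theta\in[0,1]^4$, define the test function
$$\varphi_\theta(s,p)=\tfrac14\big[\theta_3(\theta_1-s)+\theta_4(\theta_2-p)(\theta_1-s)^2\big]\in[-\tfrac12,\tfrac12].$$
For a positive continuous weight $W$ on $[0,1]^4$, the integral $\int W(\theta)\varphi_\theta(s,p)\,d\theta$ is affine and strictly decreasing in $p$. Let $p_W(s)$ be its zero, clipped to $[0,1]$. This function is continuous in $s$, and

$$(\pi-p_W(s))\int W(\theta)\varphi_\theta(s,p_W(s))\,d\theta\le0\qquad\text{for all }s,\pi\in[0,1]. \tag{9}$$

Indeed, the integral can be positive only when $p_W(s)=1$, and negative only when $p_W(s)=0$.

Let $\omega_k(j)$ be the input that follows the $k$-th visit to mode $j$. These samples are independent, with $\omega_k(j)\sim P_j$. Put $n_k=2^{\lceil\log_2k\rceil}$, $\hat R_1=0$, and
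$$\hat R_k(a,z)=\frac1{k-1}\sum_{l<k}f(a,z,\omega_l(j(z))),\qquad k\ge2.$$
A *plan* assigns powers and prices to every finite word of inputs, using virtual batteries. The plans in Algorithm 1 are defined recursively in $k$ and in the word length. Plan $k$ depends only on $\omega_1,\dots,\omega_{k-1}$.

---

**Algorithm 1: DEP**

*Plan $k$ at the word $w=(z_1,\dots,z_t)$, starting from $W_i^1(w,\theta)=1$:*

1. If $n_k$ divides $t-1$, set $s=0$. Otherwise set $s=s^k(z_1,\dots,z_{t-1})$. Let $b=\min\{s+H(z_t),1\}$.
2. Let $p_i(\cdot)$ be the function $p_W$ for the weight $W=W_i^k(w,\cdot)$.
3. Let $a^k(w)$ be the lexicographically first maximizer of $\hat R_k(a,z_t)+\sum_i\int_0^{b_i-a_i}p_i(x)\,dx$ over $0\le a\le b$.
4. At $w$, set $s^k=b-a^k$, $\ p_i^k=p_i(s_i^k)$, $\ m^k=\nabla\hat R_k(a^k,z_t)$, $\ \lambda^k=\max\{m^k,p^k\}$ and $\pi_i^k=\lambda_i^k\,\mathbb I\{s_i+H_i(z_t)\le1\}$.

*Weights for the next plan:*

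5. If $n_k$ divides $t$, set $g^k(w)=0$. Otherwise set $g^k(w)=\pi^k(z_1,\dots,z_t,\omega_k(j(z_t)))-p^k(w)$.
6. Set $W_i^{k+1}(w,\theta)=W_i^k(w,\theta)\big[1+g_i^k(w)\varphi_\theta(s_i^k(w),p_i^k(w))\big]$.

*Transmission, repeated forever:*

7. Let $n$ be the largest power of two such that every mode has at least $n-1$ samples.
8. For a block of $n$ slots, transmit the average of $a^k(w)$ over $n/2<k\le n$, where $w$ is the word of inputs seen so far in this block.

---

The map $s\mapsto\min\{s+H,1\}$ is concave and nondecreasing. By induction, each real battery holds at least the average of the corresponding virtual batteries, so DEP is feasible.

**Theorem 3.** *Under A1–A3, for every initial state and $T\ge2$, the regret of DEP satisfies*
$$\mathfrak R(T)\lesssim\kappa_{2T}\ln T.$$
*In particular, $\mathfrak R(T)=O(\ln T)$ for every system, and $\mathfrak R(T)\le\operatorname{poly}(d,1/\alpha,1/\mu,\tau)\ln^3T$ uniformly.*

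*Proof.* Let $N$ be the smallest power of two with $N\ge T$, and let $\eta=\alpha/(96\kappa_N)$.

*1) A bound at each word.* Fix a word and a coordinate. By (9), $\int W^k\,d\theta$ is nonincreasing in $k$, so it is at most 1. Each function $\ln(1+g^k\varphi_\theta)$ is 3-Lipschitz in $\theta$ for the maximum norm. Integrating over a cube of side $1/N$ that contains $\theta$ gives $\ln W^{N+1}(\theta)\le4\ln N+3$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get, for every $\theta$,

$$\sum_{k=1}^N\Big[g^k\varphi_\theta(s^k,p^k)-\big(g^k\varphi_\theta(s^k,p^k)\big)^2\Big]\le4\ln N+3. \tag{10}$$

*2) The losses of the plans.* Take an auxiliary input sequence of length $N$, independent of the samples $\omega$, with a stationary optimal trajectory and exact prices. Run each plan $k\le N$ on this sequence. The first-order conditions in line 3 give $m_i^k\ge p_i^k$ if $a_i^k>0$, and $m_i^k\le p_i^k$ if $s_i^k>0$. Hence (4) holds, and plan $k$ is a priced trajectory on each of its $N/n_k$ blocks of length $n_k$.

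Deleting a prefix whose length is a multiple of $n_k$ changes neither plan $k$ nor $g^k$. This follows by induction from lines 1 and 5, because $n_l$ divides $n_k$ for $l\le k$. All blocks of plan $k$ therefore have the same expected loss
$$\Lambda_k=n_k\rho^*-\mathbb E\sum_{t=1}^{n_k}R(a^k(\xi_1,\dots,\xi_t),\xi_t).$$

Apply Theorem 2 to each block, conditionally on the samples, and then take expectations. Lemma 1 in Appendix A gives $\mathbb E\zeta_t^2\lesssim1/k$, so the first term of that theorem is at most $C$ per block. Given the auxiliary history through slot $t$ and $\omega_1,\dots,\omega_{k-1}$, the variables $\xi_{t+1}$ and $\omega_k(j_t)$ have the same distribution. We may therefore replace $g_t$ by $g^k(\xi_1,\dots,\xi_t)$ in the second term.

Now use (10) at the word $(\xi_1,\dots,\xi_t)$ with
$$\theta=(s_{t,i},\,p_{t,i},\,4\eta,\,2\alpha\eta/3).$$
This $\theta$ does not depend on $k$, and $\varphi_\theta(s_i^k,p_i^k)=\eta\psi_{t,i}$ for every plan $k$. Summing over plans, slots and coordinates gives
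$$\sum_{k=1}^N\frac N{n_k}\Lambda_k\le C\sum_{k=1}^N\frac N{n_k}+\frac{6dN(4\ln N+3)}{\alpha\eta}.$$
Since $\sum_{k\le N}1/n_k\le1+\log_2N$, it follows that

$$\sum_{k=1}^N\frac{\Lambda_k+C_0}{n_k}\lesssim\kappa_N\ln N. \tag{11}$$

*3) The actual transmissions.* Let $\Lambda_k(j)$ be the expected block loss of plan $k$, given the samples and the initial mode $j$. By (3), $\Lambda_k(j)+C_0\ge0$. Every mode has stationary probability at least $1/\tau$, so
$$\mathbb E\max_j(\Lambda_k(j)+C_0)\le\tau(\Lambda_k+C_0).$$

Consider an actual block of length $n$. By concavity of $R$ and (3), its conditional expected sum of Bellman gaps is at most the average of $\max_j(\Lambda_k(j)+C_0)$ over $n/2<k\le n$. This bound is already determined when the first block of length $n$ starts.

From that time, at most $n$ further samples of each mode are needed for the block length to increase. There are at most $\tau$ modes, so collecting them takes at most $\tau(n\tau+1)$ slots in conditional expectation. The conditional expected number of blocks of length $n$ is thus at most $C$. Only lengths $n\le N$ occur by time $T$. Summing over these lengths and using (3) and (11) proves the theorem. ∎

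### B. Epoch-CE

We now take i.i.d. inputs and plan with an estimated model, an approach known as certainty equivalence (CE). We consider two cases.

- **Finite alphabet.** Both $H(z)$ and $f(\cdot,z,\cdot)$ depend on $z$ only through a known label with $K$ values. The label probabilities are estimated from $n$ inputs by $Q=(\text{count}+1)/(n+K)$.
- **Single link.** Here $d=1$, $f(a,z,z')$ does not depend on $z$, and the harvest distribution is arbitrary. The label is the rounded harvest $\lfloor nH\rfloor/n$, which has $K=n+1$ values. We use $Q=(\text{count}+1/K)/(n+1)$.

In both cases, the gains revealed after transmission may have a continuous distribution.

---

**Algorithm 2: Epoch-CE**

1. Stay silent in slot 1. Then repeat the following for $n=1,2,4,\dots$
2. Form $Q$ and $\hat R_{n+1}$ from $\xi_1,\dots,\xi_n$, and solve (2) for this model.
3. In slots $n+1,\dots,2n$, follow its optimal policy on virtual batteries that start empty and are charged according to the observed labels.

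---

**Theorem 4.** *Under A1–A3 and for $T\ge2$, Epoch-CE has $\mathfrak R(T)\lesssim K\kappa_T\ln T$ in the finite alphabet case, and $\mathfrak R(T)\lesssim\ln^5T$ in the single link case.*

*Proof.* Fix an epoch and condition on its estimates. Let $P$ be the true label distribution, and write $Pu$ for the mean of a function $u$ under $P$. Since $Q$ has full support, Remark 1 gives finite-horizon prices for the estimated model on every label sequence. They form a priced trajectory under the true inputs, and Lemma 1 gives $\sum_t\mathbb E\zeta_t^2\lesssim1$.

Take $\eta=\alpha/(96\kappa_n)$. Given the past, $u=\eta g_{t,i}\psi_{t,i}$ is a function of the next label with $Qu=0$ and $|u|\le1/2$. By Theorem 2, it remains to bound $P(u-u^2)$.

In the finite alphabet case, $(1+u)Q$ is a probability distribution, so
$$P(u-u^2)\le P\ln(1+u)\le\mathrm{KL}(P\|Q)\le\sum_zP(z)^2/Q(z)-1.$$
Since $\mathbb E[1/(1+\mathrm{Bin}(n,p))]\le1/((n+1)p)$, the right side has mean at most $(K-1)/(n+1)$. The epoch therefore loses at most $CK\kappa_n$.

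In the single link case, apply Theorem 2 to the system with rounded harvests, using its own $\kappa_n$. Its optimal average reward is at least $\rho^*-1/n$, by (2) and the Lipschitz bound on $V$. Its mean harvest is at least $\mu/2$ once $n\ge2/\mu$, and the earlier epochs cost at most $C$ in total. By Remark 1, $u$ is monotone in the label.

Bernstein's inequality and a union bound show that, with probability at least $1-1/n$, every half-line $I$ satisfies
$$|P(I)-Q(I)|\le\sqrt{\epsilon P(I)}+\epsilon,\qquad\epsilon=O(\ln(en)/n).$$
On this event, integrate over the level sets of $u$ and apply the Cauchy–Schwarz inequality with weight $x+1/n$:
$$Pu\le2\epsilon+2\sqrt\epsilon\int_0^1\sqrt{P(|u|>x)}\,dx\le2\epsilon+2\sqrt{\epsilon\ln(n+1)\,(Pu^2+1/n)}.$$
Thus $P(u-u^2)\lesssim\ln^2(en)/n$. The exceptional event adds at most $1/n$ in expectation. The epoch loses at most $C\ln^4(en)$.

In both cases, we sum the Bellman gaps over the $O(\ln T)$ epochs and use (3). ∎

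### C. Regret vs Computation Tradeoff

DEP needs no knowledge of $\alpha$, $\mu$, $\tau$ or $T$, and its regret bound does not involve the size of the input space. However, a direct evaluation of its recursion takes time exponential in $T$. Theorem 3 should therefore be read as a statement about the statistical cost of learning. Epoch-CE solves only $O(\ln T)$ Bellman equations, which are one-dimensional for a single link. Its guarantee covers fewer systems and has an extra factor of $K$ or extra logarithms.

## V. Asymptotic Lower Bound

Consider a single link with the known reward $\ln(1+a)$ and i.i.d. harvests $H_t\sim\mathrm{Bernoulli}(\nu)$, where $\nu\in[1/4,1/2]$. Assumptions A1–A3 hold with $\alpha=\mu=1/4$ and $\tau=1$.

**Theorem 5.** *For every algorithm and Lebesgue-almost every $\nu\in[1/4,1/2]$,*
$$\limsup_{T\to\infty}\frac{\mathfrak R_\nu(T)}{\ln T}\ge2^{-14}.$$

*Proof.* By (2), $V(b)$ equals a constant plus the maximum of $\sum_{k\ge0}(1-\nu)^k\ln(1+a_k)$ subject to $a_k\ge0$ and $\sum_ka_k\le b$. For $b=1$, the first-order conditions hold with multiplier $(2-\nu)/3\ge(1-\nu)^2$ and
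$$a_0=a^*(\nu)=\frac{1+\nu}{2-\nu},\qquad a_1=1-a_0,\qquad a_k=0\ \ (k\ge2).$$
The derivative of $a^*$ is at least $3/4$. When $H_t=1$, strong concavity gives $D_t\ge(a_t-a^*(\nu))^2/8$. Define
$$e_t(\nu)=\mathbb P_\nu\Big(|a_t-a^*(\nu)|\ge\frac3{32\sqrt t}\ \Big|\ H_t=1\Big).$$
Then $\mathbb E_\nu D_t\ge9\cdot2^{-15}e_t(\nu)/t$.

Let $\epsilon_t=1/(4\sqrt t)$, and suppose $\nu+\epsilon_t\le1/2$. The laws of the first $t-1$ harvests under $\nu$ and $\nu+\epsilon_t$ have divergence at most $16t\epsilon_t^2/3=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. The two optimal actions differ by at least $3/(16\sqrt t)$. Hence $e_t(\nu)+e_t(\nu+\epsilon_t)\ge1/2$.

For every measurable $A\subset[1/4,1/2]$, we therefore have
$$\int_Ae_t(\nu)\,d\nu\ge\tfrac14|A\cap(A-\epsilon_t)|\longrightarrow\tfrac14|A|.$$
Let $\bar e(\nu)=\limsup_T(\ln T)^{-1}\sum_{t\le T}e_t(\nu)/t$. The reverse Fatou lemma gives $\int_A\bar e\ge|A|/4$ for every $A$, so $\bar e\ge1/4$ almost everywhere. The claim follows from (3), since $9\cdot2^{-17}>2^{-14}$. ∎

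## VI. Conclusion

We have shown that an energy harvesting network can learn its optimal power allocation at a total cost of $O(\ln T)$, without any assumption on gaps, densities or battery mixing, and that this order cannot be improved in general. We have also shown that plug-in dynamic programming has polylogarithmic regret in two standard settings.

Our uniform bound exceeds the lower bound by a factor of $\ln^2T$, and we have not optimized its polynomial constant. It remains open whether an efficient algorithm attains Theorem 3 in full generality. We have also assumed that the inputs are fully observed, which excludes the bandit channel selection problem of [1].

## References

[1] P. Sakulkar and B. Krishnamachari, "Online learning schemes for power allocation in energy harvesting communications," arXiv:1607.02552, 2016.

[2] S. Ulukus et al., "Energy harvesting wireless communications: A review of recent advances," *IEEE J. Sel. Areas Commun.*, 2015.

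[3] O. Ozel, K. Tutuncuoglu, J. Yang, S. Ulukus and A. Yener, "Transmission with energy harvesting nodes in fading wireless channels: Optimal policies," *IEEE J. Sel. Areas Commun.*, 2011.

[4] D. Shaviv and A. Özgür, "Universally near optimal online power control for energy harvesting nodes," arXiv:1511.00353.

[5] S. Yang and J. Chen, "A maximin optimal online power control policy for energy harvesting communications," arXiv:1912.02028.

[6] P. Blasco, D. Gündüz and M. Dohler, "A learning theoretic approach to energy harvesting communication system optimization," *IEEE Trans. Wireless Commun.*, 2013.

[7] H. Wu et al., "Clipped affine policy: Low-complexity near-optimal online power control for energy harvesting communications over fading channels," arXiv:2601.07622.

[8] H. Yu and M. J. Neely, "Learning aided optimization for energy harvesting devices with outdated state information," arXiv:1801.03572.

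[9] K. Asgari and M. J. Neely, "Bregman-style online convex optimization with energy harvesting constraints," *Proc. ACM Meas. Anal. Comput. Syst.*, 2020.

[10] K. Asgari and M. J. Neely, "Optimal regret for online storage control via cumulative policies," arXiv:2609.21262. See also arXiv:2609.07690.

[11] H. Liang, J. Cheng, S. R. Sinclair and Y. Du, "Is pure exploitation sufficient in exogenous MDPs with linear function approximation?" arXiv:2601.20694.

[12] D. Maran, D. Salaorni and M. Restelli, "Learning in Markov decision processes with exogenous dynamics," arXiv:2603.02862.

[13] S. Wang, J. Blanchet and P. Glynn, "Fast convergence of policy regret in learning stochastic optimal control," arXiv:2605.26361.

[14] N. Agarwal, E. Hazan and K. Singh, "Logarithmic regret for online control," *NeurIPS*, 2019.

[15] Y. Chen et al., "Online linear programming with replenishment," arXiv:2601.14629.

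[16] R. T. Rockafellar and R. J.-B. Wets, "Nonanticipativity and $L^1$-martingales in stochastic optimization problems," *Math. Programming Study*, 1976.

[17] M. S. Santos, "Accuracy of numerical solutions using the Euler equation residuals," *Econometrica*, 2000.

[18] V. Vovk, A. Takemura and G. Shafer, "Defensive forecasting," *AISTATS*, 2005.

[19] N. Cesa-Bianchi, Y. Mansour and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 2007.

[20] W. M. Koolen, P. Grünwald and T. van Erven, "Combining adversarial guarantees and stochastic fast rates in online learning," *NeurIPS*, 2016.

[21] M. Zinkevich, M. Johanson, M. Bowling and C. Piccione, "Regret minimization in games with incomplete information," *NeurIPS*, 2007.

[22] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392.

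[23] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A: Technical Lemmas

**Lemma 1.** *For every fixed $z$, $\ \mathbb E\sup_{a\in[0,1]^d}\|\nabla\hat R_k(a,z)-\nabla R(a,z)\|^2\lesssim1/k$.*

*Proof.* Consider a measurable class of functions bounded by 1, with sup-norm covering numbers $\mathcal N(\epsilon)$. By [23, Theorem 2.14.1], the largest error of its sample means over $n$ samples has second moment at most a universal constant times
$$n^{-1}\Big(\int_0^1\sqrt{1+\ln\mathcal N(\epsilon)}\,d\epsilon\Big)^2.$$
By A1, each class $\{\partial_if(a,z,\cdot):a\in[0,1]^d\}$ has $\mathcal N(\epsilon)\le(1+\sqrt d/\epsilon)^d$. The case $k=1$ is immediate. ∎

Prices equal marginal rewards only when a node transmits. The next lemma transfers estimates from the slots in which energy leaves a battery to all slots.

**Lemma 2.** *Fix one coordinate of a feasible trajectory. Let $x_t^\pm\in[-1,1]$ be any adapted processes with $\mathbb E_tx_{t+1}^-=x_t^+$. Then, for $1\le L\le N$,*
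$$\sum_{t=L}^N\mathbb E(x_t^+)^2\lesssim\mathbb E(x_N^+)^2+\sum_{t=L+1}^N\mathbb E\Big[a_t(x_t^+)^2+o_t(x_t^-)^2+\big|(x_t^+)^2-(x_t^-)^2\big|\Big].$$

*Proof.* Let $\bar H\ge\mu$ be the stationary mean harvest. Let $\beta(j)$ be the expected sum of $H_t-\bar H$, starting in mode $j$, through the first visit at a time $t\ge1$ to a fixed mode. Then $|\beta|\le\tau$, and $\beta$ vanishes at the fixed mode by the cycle formula. Hence $\mathbb E_t[H_{t+1}+\beta(j_{t+1})]=\bar H+\beta(j_t)$.

The function $G(x,r)=x^2/(\tau+3-r)$ is jointly convex for $r\in[-\tau,\tau+2]$. Put
$$G_t^+=G(x_t^+,s_t+\beta(j_t)),\qquad G_t^-=G(x_t^-,s_{t-1}+H_t+\beta(j_t)).$$
Jensen's inequality gives $\mathbb E_tG_{t+1}^-\ge G_t^++\mu(x_t^+)^2/(2\tau+3)^2$. Since $s_{t-1}+H_t=s_t+a_t+o_t$ and the denominator of $G$ is at least 1,
$$G_t^--G_t^+\le o_t(x_t^-)^2+|(x_t^+)^2-(x_t^-)^2|+a_t(x_t^+)^2.$$
Summing the two inequalities proves the lemma. ∎

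## Appendix B: Analysis of Battery Mixing

The optimal battery levels need not forget their initial values. We first show that the optimal *powers* always do, at a rate that is uniform over the distributions.

**Lemma 3.** *Let $q(a,z)\in[-1,1]$ be measurable and 3-Lipschitz in $a$. Let $\bar q$ be its mean along the stationary optimal trajectory. For $0<\epsilon\le1$ and every initial state $(s,j)$, the optimal policy satisfies*
$$|U(s,j)|\lesssim\ln(e/\epsilon),\qquad\text{where }U(s,j)=\mathbb E\sum_{t\ge1}(1-\epsilon)^{t-1}\big(q(a_t,\xi_t)-\bar q\big).$$

*Proof.* Run two optimal trajectories from $(s,j)$ and $(s',j)$ on the same inputs, both with exact prices. By (6) and A2, for $t\ge2$,
$$c_t:=\sum_i\mathbb E[x_{t,i}^+-x_{t-1,i}^+]\ge\mathbb E\Big[\alpha\|\delta_t\|^2+\sum_i\sigma_{t,i}\Big].$$
The tails $r_L=\sum_{t>L}c_t$ are therefore nonincreasing and at most $2d$.

We apply Lemma 2 in each coordinate. First, (6) gives
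$$|(x_t^+)^2-(x_t^-)^2|\le2\sigma_t+2|m'_t-m_t||\delta_t|.$$
Second, $o_t>0$ implies $\pi_t=0$, so $o_t(x_t^-)^2\le o_t\pi'_t\le\sigma_t$. Third, $a_t>0$ implies $\lambda_t=m_t$, and $a_t(\lambda'_t-m'_t)\le\sigma_t$. Hence
$$a_t(x_t^+)^2\le a_t(\lambda'_t-\lambda_t)^2+2\sigma_t\le2(m'_t-m_t)^2+4\sigma_t.$$
Since $\|m'_t-m_t\|\le\|\delta_t\|$, Lemma 2 yields
$$\sum_{t=L}^N\mathbb E\|x_t^+\|^2\lesssim\mathbb E\|x_N^+\|^2+r_L.$$

The right side is bounded in $N$, so $\mathbb E\|x_N^+\|^2\to0$. It follows that $r_t=-\sum_i\mathbb Ex_{t,i}^+$, and so $r_t^2\le d\,\mathbb E\|x_t^+\|^2$. Letting $N\to\infty$, we obtain
$$Lr_{2L}^2\le\sum_{t\ge L}r_t^2\le Cr_L.$$
Thus $y_k=2^kr_{2^k}$ satisfies $y_{k+1}^2\le4Cy_k$, which implies $y_k\le\max\{4C,2d\}$. We conclude that $r_L\lesssim1/L$. By the Cauchy–Schwarz inequality,
$$\sum_{L<t\le2L}\mathbb E\|\delta_t\|\le\sqrt{Lr_L/\alpha}\lesssim1.$$
Summing over dyadic $L$ with the discount gives $|U(s,j)-U(s',j)|\lesssim\ln(e/\epsilon)$.

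To compare different modes, run the chain from $(s,j)$ until its first passage time $T'$ to $j'$. Since $\mathbb ET'\le\tau$ and $|U|\le2/\epsilon$, we have $|U(s,j)-\mathbb EU(s_{T'},j')|\le4\tau$. The range of $U$ thus has length at most $C\ln(e/\epsilon)$. Its mean under the invariant distribution is zero, which proves the lemma. ∎

**Proof of Theorem 1.** We fix a coordinate and drop its index, and sum over the coordinates at the end. Define the reference price $\bar\lambda=\mathbb E[a_1m_1]/\mathbb E[a_1]\in[0,1]$, with $\bar\lambda=0$ if $\mathbb Ea_1=0$. Let $y_t=\lambda_t-\bar\lambda$. With sums over $1\le t\le n$, put
$$Y=\sum\mathbb E[(p_t-\bar\lambda)^2\Delta_t^2],\qquad Y_a=\sum\mathbb E[a_ty_t^2\Delta_t^2],\qquad S=\sum\mathbb E\Delta_t^2,\qquad X=Z+\sqrt{YZ}.$$
We bound the sum in the theorem by $CX$, and then bound $Y$ in terms of $X$.

*1) Changes within a slot.* By (1), $\Gamma_t$ lies between $0$ and $\Delta_{t-1}$. Define the nonnegative quantities
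$$O_t=\Delta_{t-1}^2-\Gamma_t^2,\qquad I_t=|y_t||\Gamma_t^2-\Delta_t^2|,\qquad\Omega_t=|\pi_t-\bar\lambda|O_t+I_t+\sigma_t.$$
Let $k$ be any 1-Lipschitz function, possibly random, with $k(\bar\lambda)=0$. Changing one factor at a time gives

$$|k(\pi_t)\Delta_{t-1}^2-k(\lambda_t)\Delta_t^2|\le\Omega_t,\qquad|k(\lambda_t)-k(p_t)|\Delta_t^2\le\Omega_t. \tag{12}$$

Since $\Gamma_t=\Delta_t+\delta_t$, we have $I_t\le2|p_t-\bar\lambda||\Delta_t||\delta_t|+2\sigma_t+\delta_t^2$. Hence $\sum\mathbb EI_t\lesssim X$. Also, $\pi_tO_t\le2\pi_t|o'_t-o_t|\le2\sigma_t$. Now consider the identity
$$(\pi_t-\bar\lambda)\Delta_{t-1}^2-(p_t-\bar\lambda)\Delta_t^2=(\pi_t-\bar\lambda)O_t+(\pi_t-\lambda_t)\Gamma_t^2+y_t(\Gamma_t^2-\Delta_t^2)+(\lambda_t-p_t)\Delta_t^2.$$
By exactness, the expectations of the left side sum to a number in $[-2,2]$. Solving for $\bar\lambda O_t$ gives

$$\bar\lambda\sum\mathbb EO_t\lesssim X,\qquad\text{and hence}\qquad\sum\mathbb E\Omega_t\lesssim X. \tag{13}$$

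*2) The price fluctuations.* By exactness, (13), and (12) with $k(x)=(x-\bar\lambda)^2/2$,

$$\sum_{t<n}\mathbb E[(\pi_{t+1}-p_t)^2\Delta_t^2]=\sum_{t<n}\mathbb E\big[\big((\pi_{t+1}-\bar\lambda)^2-(p_t-\bar\lambda)^2\big)\Delta_t^2\big]\lesssim X. \tag{14}$$

*3) Reduction to transmitting slots.* Apply Lemma 2 to the processes
$$x_t^-=(\pi_t-\bar\lambda)\Delta_{t-1},\qquad x_t^+=(p_t-\bar\lambda)\Delta_t.$$
By (12), $|(x_t^+)^2-(x_t^-)^2|\le4\Omega_t$ and $a_t(x_t^+)^2\le a_ty_t^2\Delta_t^2+2\Omega_t$.

If $o_t>0$, then $\pi_t=0$ and $b_t=1$. In that case either $\Gamma_t=0$ or $|\Delta_{t-1}|=|\Gamma_t|+o_t$, so $o_t\Gamma_t^2\le O_t$. Hence $o_t(x_t^-)^2\le\bar\lambda(O_t+o_t\Gamma_t^2)\le2\Omega_t$. We obtain

$$Y\lesssim Y_a+X. \tag{15}$$

*4) A convex potential.* Fix $0<\epsilon\le1$, and let $\ell=\ln(e/\epsilon)$. By (4), $a_ty_t=a_t(m_t-\bar\lambda)$. This is a function of the input and the power vector that satisfies the conditions of Lemma 3, and its stationary mean is zero. There is therefore an $M$ with $1\le M\lesssim\ell$ such that
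$$u_t=\mathbb E_t\sum_{k\ge1}(1-\epsilon)^{k-1}a_{t+k}y_{t+k}$$
satisfies $|u_t|\le M$. Put $u_t^-=a_ty_t+(1-\epsilon)u_t$. Then $|u_t^-|\le2M$ and $\mathbb E_tu_{t+1}^-=u_t$.

Let $\gamma=1/\ln(5M/\epsilon)<1$. For $|y|\le1$ and $|u|\le2M$, define
$$\Phi(y,u)=\frac{y_+^{1+\gamma}}{(3M+u)^\gamma}+\frac{y_-^{1+\gamma}}{(3M-u)^\gamma},$$
where $y_\pm=\max\{\pm y,0\}$. Each term is the perspective of a convex function, so $\Phi$ is jointly convex. It takes values in $[0,1]$, vanishes at $y=0$, and is 2-Lipschitz in $y$. Jensen's inequality gives
$$\mathbb E_t\Phi(\pi_{t+1}-\bar\lambda,u_{t+1}^-)\ge\Phi(p_t-\bar\lambda,u_t).$$
Multiply by $\Delta_t^2$, sum over $t$, and use (12) and (13) to get

$$\sum\mathbb E\big[\big(\Phi(y_t,u_t)-\Phi(y_t,u_t^-)\big)\Delta_t^2\big]\lesssim X. \tag{16}$$

The derivative $\partial_u\Phi$ has the sign of $-y$. Its magnitude lies between $\gamma(|y|/5M)^{1+\gamma}$ and $\gamma/M$. Moving from $u_t^-$ to $(1-\epsilon)u_t$, and then to $u_t$, therefore gives
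$$\Phi(y_t,u_t)-\Phi(y_t,u_t^-)\ge\frac{\gamma a_ty_t^2}{5M}\Big(\frac{|y_t|}{5M}\Big)^\gamma-\epsilon\gamma\ge\frac{\gamma(a_ty_t^2-\epsilon)}{5eM}-\epsilon\gamma.$$
For the last step, note that $(|y_t|/5M)^\gamma\ge1/e$ if $|y_t|\ge\epsilon$, while $a_ty_t^2\le\epsilon$ otherwise. Since $1/\gamma\lesssim\ell$, inequality (16) yields

$$Y_a\lesssim\ell^2X+\epsilon\ell S. \tag{17}$$

*5) The uniform bound.* Take $\epsilon=1/n$. Since $S\le n$ and $X\ge1$, inequalities (15) and (17) give $Y\lesssim\ell^2(Z+\sqrt{YZ})$. Solving this quadratic inequality in $\sqrt Y$ gives $X\lesssim\ell^2Z$. By (14), the theorem's inequality holds with the constant $C\ln^2(en)$.

*6) A bound independent of $n$.* In this step, $C'$ denotes constants that may depend on the system, but not on $n$, the choice of exact prices, or the primed trajectory. Let $v=\mathbb E[a_1(m_1-\bar\lambda)^2]$. If $v=0$, then $Y_a=0$.

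Suppose that $v>0$. Then $\bar\lambda>0$, since $\bar\lambda=0$ would force $a_1m_1=0$ almost surely. Lemma 3, applied to $a_t(m_t-\bar\lambda)^2=a_ty_t^2$, gives
$$\mathbb E_t\sum_{k\ge1}(1-\epsilon)^{k-1}a_{t+k}y_{t+k}^2\ge v/\epsilon-C\ln(e/\epsilon).$$
Choose $\epsilon$ so that the right side is at least 2, and truncate the sum. This gives a fixed $L$ such that $\mathbb E_t\sum_{k=1}^La_{t+k}y_{t+k}^2\ge1$ for all $t$.

Since $(\Delta_{l-1}-\Gamma_l)^2\le O_l$, for $k\le L$ we have
$$\Delta_t^2\le2\Delta_{t+k}^2+4L\sum_{l=t+1}^{t+L}(\delta_l^2+O_l).$$
Multiply by $a_{t+k}y_{t+k}^2\le1$, take expectations, and sum over $k\le L$ and $t\le n-L$. With (13), this gives
$$S\le L+2LY_a+4L^3\sum\mathbb E[\delta_t^2+O_t]\le C'(Y_a+X).$$
Substitute this into (17), and choose a fixed $\epsilon$ so small that the resulting coefficient of $Y_a$ on the right is at most $1/2$. We get $Y_a\le C'X$.

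In both cases, (15) gives $Y\le C'(Z+\sqrt{YZ})$, so $X\le C'Z$. By (14), the theorem holds with $\kappa_n=\min\{C\ln^2(en),C'\}$, where $C,C'\ge1$. ∎
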